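\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Boundary Terms in Zero Error Rates of Nearest Neighbor Error Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nearest neighbor error channel on $\{0,\dots,n-1\}^d$ with
$d,n\ge2$, and write its zero error capacity as
$d\log_2n+\log_2\frac{1+\theta}{2d+1}$.
Nakano and Wadayama proved that $0\le\theta\le4d^2/n$.
We prove that $\theta\le\kappa_d/n+6/n^2$ for all $d$ and $n$, where
$\kappa_d=d\bigl(1-\sqrt{(2d-3)/(2d+1)}\bigr)<10/9$.
With feedback, the coefficient of $1/n$ is exactly $\kappa_d$.
Without feedback and for $d=2$, we lower $\kappa_2$ to $64/59$.
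When $2d+1$ is a fixed prime, we show that the $1/n$ term disappears from the
optimal zero error rate at every block length $k=o(n)$.
When $2d+1$ is composite and has a prime factor not dividing $n$, we improve
the known lower bound on the code size by a term polynomial in $n$.
The exact $1/n$ term for unrestricted block length without feedback is not
determined.
\end{abstract}

%=================
\section{Introduction}
%=================

Shannon~\cite{shannon} introduced the zero error capacity to measure how fast
one can communicate when the decoder is never allowed to fail. This quantity
depends only on the confusion graph of the channel. Independent sets of the
graph and of its powers give lower bounds. The classical upper bounds are
Shannon's Linear Programming (LP) bound, which is attained when feedback is
available, and the Lov\'asz number~\cite{lovasz}.

The Nearest Neighbor Error (NNE) channel models $d$ memory cells with $n$ levels
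each, of which at most one may move to an adjacent level. Write its zero error
capacity as
\begin{equation}\label{eq:theta}
 \Gamma=d\log_2n+\log_2\frac{1+\theta}{2d+1}.
\end{equation}
The value $\theta=0$ corresponds to the density of a perfect Lee code. Thus
$\theta$ measures the benefit of the extreme levels $0$ and $n-1$, at which
fewer errors are possible. The main theorem of Nakano and Wadayama~\cite{nw}
states that $\theta=O(1/n)$ for fixed $d$. Their lower bound is a code with
$\lceil n^d/(2d+1)\rceil$ words, and their upper bound gives
$\theta\le4d^2/n$.

Some related results were obtained in other terminology. Following Kulkarni and
Kiyavash~\cite{kk}, Fazeli, Vardy and Yaakobi~\cite{fvy} studied the LP bound
for several error models, including limited magnitude errors. Their general
choice of weights already reduces the coefficient $4d^2$ to $2$; see
Section~\ref{sec:known}. For $d=2$, the same LP was studied by Hare~\cite{hare}
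as fractional domination of grids. Also for $d=2$, Fisher~\cite{fisher}
determined the largest code for a single channel use. It has
$\lceil n^2/5\rceil$ words for large $n$.

In this paper we study the term of order $1/n$. Let $d,n\ge2$ and put
\[
 \kappa_d=d\left(1-\sqrt{\frac{2d-3}{2d+1}}\right).
\]
These numbers decrease from $\kappa_2=1.1055\ldots$ to $1$. Our results are as
follows.
\begin{itemize}
\item For all $d$ and $n$ we have $\theta\le\kappa_d/n+6/n^2$. For the zero
 error capacity with feedback, the coefficient $\kappa_d$ is exact.
\item For $d=2$ the coefficient can be lowered to $64/59=1.0847\ldots$, so
 feedback increases the capacity by an amount of order $1/n$.
\item If $2d+1$ is a fixed prime, then for the best codes of any block length
 $k=o(n)$ the error term $O(1/n)$ of~\cite{nw} improves to $o(1/n)$. This
 extends an asymptotic form of Fisher's theorem to $d=3,5,6,8,9,\dots$ and to
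 repeated uses of the channel.
\item If a prime $\ell$ divides $2d+1$ but not $n$, there is a code with at
 least $(n^d+n^m)/(2d+1)$ words, where $2m+1=(2d+1)/\ell$.
\end{itemize}
We do not decide whether $n\theta\to0$ for the capacity itself. For a fixed prime
$2d+1$, the third result shows that any gain of order $1/n$ requires a block
length at least proportional to $n$.

The third result has the most substantial proof. A dense code must be almost
perfect in some slab parallel to the boundary. We extend that slab periodically,
shift it by one layer, and use it as a clique cover of the code near the
boundary. The periodicity is a local form of Szegedy's theorem on tiles of prime
size~\cite{szegedy}, proved by the polynomial argument found in~\cite{hk}. The
final iteration is modeled on Widman's hole-filling technique~\cite{widman}.

Section~\ref{sec:pre} fixes the notation and recalls the known bounds.
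Section~\ref{sec:bounds} proves the new bounds and collects them in
Theorem~\ref{the:main}.

%=================
\section{Preliminaries}\label{sec:pre}
%=================

Throughout the paper, $d,n\ge2$ and $D=2d+1$. Intervals $[a,b]$ consist of
integers. Constants implied by $O(\cdot)$ depend only on $d$.

\subsection{NNE channel and confusion graph}

Let $V=[0,n-1]^d$ and $B=\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the
unit vectors of $\Z^d$. For $x\in V$, put $B(x)=(x+B)\cap V$.

\begin{Definition}
The $(d,n)$-NNE channel has input and output alphabet $V$, and the possible
outputs for the input $x$ are the elements of $B(x)$. Its confusion graph $G$
has vertex set $V$. Distinct vertices $x,x'$ are adjacent when
$B(x)\cap B(x')\neq\emptyset$, or equivalently when $\|x-x'\|_1\le2$.
\end{Definition}

Each $B(y)$ is a clique of $G$. Let $s(a)=1$ for $a\in\{0,n-1\}$ and $s(a)=0$
otherwise. Then
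\begin{equation}\label{eq:ball}
 |B(x)|=D-\sum_{i=1}^ds(x_i).
\end{equation}
Functions on $V$ are extended by zero to $\Z^d$, and we write
\[
 (Sf)(x)=\sum_{v\in B}f(x+v).
\]

\subsection{Zero error capacity}\label{sec:known}

Two distinct words of $V^k$ are adjacent in the strong power $G^k$ if their
entries are equal or adjacent in every position. A zero error code of block
length $k$ is an independent set of $G^k$. We denote the independence number by
$\alpha$.

\begin{Definition}
The optimal zero error rate at block length $k$ is
$\Gamma_k=k^{-1}\log_2\alpha(G^k)$. The zero error capacity is
$\Gamma=\sup_k\Gamma_k$, and $\Theta(G)=2^\Gamma$. The zero error capacity with
noiseless feedback is denoted by $\Gamma_F$. The numbers $\theta_k$ and
$\theta_F$ are defined from $\Gamma_k$ and $\Gamma_F$ as in~\eqref{eq:theta}.
\end{Definition}

Products of independent sets are independent, so
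$\theta_1\le\theta_k\le\theta$. We use two classical theorems.

\begin{Theorem}[Shannon~\cite{shannon}]\label{the:shannon}
Let $\tau$ be the common value of the dual LP problems
\[
 \min\Bigl\{\sum_{x\in V}q(x): Sq\ge1\text{ on }V\Bigr\}
 =\max\Bigl\{\sum_{x\in V}p(x): Sp\le1\text{ on }V\Bigr\},
\]
where $p$ and $q$ range over the nonnegative functions on $V$. Then
$\Theta(G)\le\tau$. If $G$ is not complete, that is, if $(d,n)\ne(2,2)$, then
$\Gamma_F=\log_2\tau$.
\end{Theorem}

For example, \cite[Lemma~4]{fvy} gives the feasible solution
$q(y)=1/\min_{x\in B(y)}|B(x)|$. Apart from $O(n^{d-2})$ points, it equals
$1/(D-1)$ on the two outer layers at each of the $2d$ faces and $1/D$ elsewhere.
Hence it yields $\theta\le2/n+O(n^{-2})$.

\begin{Theorem}[Lov\'asz~\cite{lovasz}]\label{the:lovasz}
There are a unit vector $c$ and vectors $z_x$ $(x\in V)$ in a Euclidean space
such that $\ip c{z_x}=\|z_x\|^2$ for all $x$, $\ip{z_x}{z_{x'}}=0$ for adjacent
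$x,x'$, and
\[
 \Theta(G)\le\sum_{x\in V}\|z_x\|^2 .
\]
\end{Theorem}

This follows from Theorems~1 and~5 of~\cite{lovasz} by taking
$z_x=\ip c{v_x}v_x$, where $(v_x)$ is an optimal orthonormal representation of
the complement of $G$.

\subsection{Perfect Lee codes}

The map $x\mapsto\sum_i ix_i \bmod D$ is a bijection from $B$ to $\Z_D$. Its
level sets in $\Z^d$ are the perfect Lee codes of Golomb and Welch~\cite{gw}.
Adjacent vertices of $G$ differ by $v-v'$ for some distinct $v,v'\in B$.
Therefore the sets
\[
 C_a=\Bigl\{x\in V:\sum_{i=1}^d ix_i\equiv a \pmod D\Bigr\},\qquad a\in\Z_D,
\]
partition $V$ into $D$ independent sets. In particular $\theta_1\ge0$, which is
the lower bound of~\cite{nw}.

%=================
\section{Upper and lower bounds for the NNE channel}\label{sec:bounds}
%=================

\subsection{Lower bound on zero error capacity}

When $D$ is composite, the sets $C_a$ can differ considerably in size. We detect
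this with a character sum, as is customary for codes defined by a
checksum~\cite{mr}.

\begin{Theorem}\label{the:lower}
Let $\ell$ be a prime that divides $D$ but not $n$, and let $m=(D/\ell-1)/2$.
Then $\alpha(G)\ge(n^d+n^m)/D$.
\end{Theorem}

\begin{proof}
Let $\omega$ be a primitive $\ell$th root of unity and
$\phi(z)=1+z+\dots+z^{n-1}$. Put
\[
 Z=\sum_{a\in\Z_D}|C_a|\,\omega^a=\prod_{i=1}^d\phi(\omega^i).
\]
Multiplication by $n$ permutes the nonzero residues modulo $\ell$, so
\[
 \prod_{a=1}^{\ell-1}\phi(\omega^a)
 =\prod_{a=1}^{\ell-1}\frac{1-\omega^{an}}{1-\omega^a}=1 .
\]
Each residue modulo $\ell$ occurs $D/\ell$ times in $[-d,d]$. Hence
$n|Z|^2=\prod_{i=-d}^d\phi(\omega^i)=n^{D/\ell}$, that is, $|Z|=n^m$. Since
$\sum_{a\in\Z_D}\omega^a=0$ and $|C_a|\le\alpha(G)$,
\[
 n^m=\Bigl|\sum_{a\in\Z_D}(\alpha(G)-|C_a|)\,\omega^a\Bigr|\le D\alpha(G)-n^d.
 \qedhere
\]
\end{proof}

For instance, $\alpha(G)\ge(n^4+n)/9$ when $d=4$ and $3\nmid n$.

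\subsection{Upper bound in every dimension}

We solve the LP of Theorem~\ref{the:shannon} up to a relative error $6/n^2$.
Let $\mu$ be the smaller root of $\mu^2-(D-2)\mu+1=0$. From
$(1+\mu)^2=D\mu$, $(1-\mu)^2=(D-4)\mu$ and $1/\mu=2d-1-\mu$, we obtain
\begin{equation}\label{eq:mu}
 0<\mu<\frac25,\qquad d\mu<\frac45,\qquad
 \kappa_d=\frac{2d\mu}{1+\mu}=\frac{2d}{2d-\mu}<\frac{10}9 .
\end{equation}
Put $\lambda=-\mu$ and
\[
 u(a)=-\frac{\lambda^{a+1}+\lambda^{n-a}}{1+\lambda^{n+1}}
 \qquad(a\in[0,n-1]),
\]
and set $u(a)=0$ outside $[0,n-1]$.

\begin{Lemma}\label{lem:u}
The function $u$ has the following properties.
\begin{enumerate}
\item $u(a-1)+(D-2)u(a)+u(a+1)=s(a)$ for $a\in[0,n-1]$.
\item $\bigl|d\sum_au(a)-\kappa_d\bigr|\le1/n$ and $2d\sum_a|u(a)|\le5$.
\item $u\ge-1/d$. If $n\ge4$, then $u\ge-1/(2d)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\lambda+\lambda^{-1}=-(D-2)$, the formula defining $u$ satisfies the
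homogeneous recurrence. At $a=-1$ and $a=n$ the formula takes the value $-1$.
Replacing these two values by zero gives 1).

Summing geometric series, we get
\[
 d\sum_au(a)=\kappa_d\frac{1-\lambda^n}{1+\lambda^{n+1}}
 =\kappa_d-\kappa_d\frac{\lambda^n(1-\mu)}{1+\lambda^{n+1}} .
\]
The last term has absolute value at most $\kappa_d\mu^n\le1/n$. Similarly,
\[
 2d\sum_a|u(a)|\le\frac{4d\mu(1-\mu^n)}{(1-\mu)(1-\mu^{n+1})}
 \le\frac{4d}{2d-2-\mu}\le5 .
\]
This proves 2).

For $j\ge1$ we have $\lambda^j\le\mu^2$. By~\eqref{eq:mu} it follows that
$-du(a)\le2d\mu^2/(1-\mu^3)<1$. If $n\ge4$, one of the exponents $a+1$ and
$n-a$ is at least $3$, so $-du(a)\le d(\mu^2+\mu^4)/(1-\mu^3)<1/2$. This
proves 3).
\end{proof}

\begin{Theorem}\label{the:lp}
For all $d,n\ge2$,
\[
 \left|\frac{D\tau}{n^d}-1-\frac{\kappa_d}n\right|\le\frac6{n^2}.
\]
\end{Theorem}

\begin{proof}
For $x\in V$ define
\[
 q_0(x)=\frac1D\Bigl(1+\sum_iu(x_i)\Bigr),\qquad
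 r(x)=\frac1{D(d-1)}\sum_{i\ne j}|u(x_i)|\,s(x_j),
\]
where the last sum is over ordered pairs. Exactly $D-2-\sum_{j\ne i}s(x_j)$
points of $B(x)$ have the same $i$th coordinate as $x$. Hence
\eqref{eq:ball} and part 1) of Lemma~\ref{lem:u} give
\[
 (Sq_0)(x)=1-\frac1D\sum_{i\ne j}u(x_i)s(x_j)\qquad(x\in V).
\]
For each pair $i\ne j$, at least $d-1$ points of $B(x)$ agree with $x$ in both
coordinates $i$ and $j$: the point $x$ itself and one neighbor in each remaining
direction. Therefore $Sr\ge|Sq_0-1|$ on $V$, and so
\[
 S(q_0-r)\le1\le S(q_0+r)\quad\text{on }V.
\]
Moreover,
\[
 \frac D{n^d}\sum_{x\in V}\bigl(q_0(x)\pm r(x)\bigr)
 =1+\frac dn\sum_au(a)\pm\frac{2d}{n^2}\sum_a|u(a)| .
\]
By part 2) of Lemma~\ref{lem:u}, both values are within $6/n^2$ of
$1+\kappa_d/n$.

It remains to check nonnegativity. Part 3) of Lemma~\ref{lem:u} gives
$q_0\ge0$. Thus $q_0+r$ is feasible for the minimization problem, which proves
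the upper bound on $\tau$. If $n\ge4$, then
\[
 D\bigl(q_0(x)-r(x)\bigr)\ge1+\sum_i\bigl(u(x_i)-|u(x_i)|\bigr)\ge0 .
\]
Thus $q_0-r$ is feasible for the maximization problem, which proves the lower
bound. If $n\le3$, then $\kappa_d/n<6/n^2$, and the constant function $p=1/D$
proves the lower bound.
\end{proof}

\subsection{Upper bound in dimension two}

Theorem~\ref{the:lp} shows that Theorem~\ref{the:shannon} cannot give a
coefficient below $\kappa_d$. For $d=2$, the Lov\'asz number does.

\begin{Theorem}\label{the:two}
If $d=2$, then $5\,\Theta(G)\le n^2+\frac{64}{59}n+O(1)$.
\end{Theorem}

\begin{proof}
We may assume that $n\ge4$. Take the vectors of Theorem~\ref{the:lovasz}, all
of which have norm at most $1$. Put $p(x)=\|z_x\|^2$, and for $y\in V$ put
\[
 h(y)=1-(Sp)(y)=\Bigl\|c-\sum_{x\in B(y)}z_x\Bigr\|^2\ge0 .
\]
Consider the side $x_2=0$ of the square. Let $P_j=\sum_ip(i,j)$ and
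$H_j=\sum_ih(i,j)$, and let $X$ be the sum of $\ip{z_{i,0}}{z_{i',2}}$ over all
$i,i'$ with $|i-i'|=1$. For $i\in[1,n-2]$ define
\begin{align*}
 \xi_i&=8c-6(z_{i,0}+z_{i+1,0})-8(z_{i,1}+z_{i+1,1})-4(z_{i,2}+z_{i+1,2}),\\
 \zeta_i&=11c-11(z_{i,0}+z_{i,1})-12(z_{i-1,0}+z_{i+1,0})+2z_{i,2}.
\end{align*}
In each expression, every nonadjacent pair of distinct vertices is one of the
pairs counted by $X$. Expanding the squares gives
\begin{align*}
 \sum_i\|\xi_i\|^2&=64n-120P_0-128P_1-96P_2+48X+O(1),\\
 \sum_i\|\zeta_i\|^2&=121n-361P_0-121P_1+48P_2-48X+O(1).
\end{align*}
Both left sides are nonnegative. Adding the two lines, we obtain
\[
 481P_0+249P_1+48P_2\le185n+O(1).
\]
Since $H_0=n-3P_0-P_1+O(1)$ and $H_1=n-P_0-3P_1-P_2+O(1)$, this reads
$118P_0\le32n+105H_0+48H_1+O(1)$. As $H_0,H_1\ge0$, it follows that
\begin{equation}\label{eq:side}
 P_0\le\tfrac{16}{59}n+H_0+H_1+O(1).
\end{equation}
The same holds for the other three sides, and the four strips of width two
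overlap in only $O(1)$ points. By~\eqref{eq:ball},
\[
 5\sum_{x\in V}p(x)=n^2-\sum_{y\in V}h(y)
 +\sum_{x\in V}\bigl(s(x_1)+s(x_2)\bigr)p(x).
\]
The last sum is the total of $P_0$ over the four sides. Applying
\eqref{eq:side} to each side completes the proof.
\end{proof}

\subsection{Upper bound for a given block length}

In this subsection $D$ is prime, so $D\ge5$. We first bound the number of
codewords near one face of $V$.

Let $C$ be an independent set of $G$ and let $\Lambda=\Z_{n+2}^{d-1}$. The sets
$x+B$ with $x\in C$ are disjoint and lie in $[-1,n]^{d-1}\times\Z$. They
therefore remain disjoint in $\Lambda\times\Z$. Let $f$ be the indicator
function of $C$ on $\Lambda\times\Z$, where $S$ is defined as before. Then
$h=1-Sf$ takes values in $\{0,1\}$.

For a function $F$ on $\Lambda\times\Z$, let $F_j$ be its restriction to the
layer $x_d=j$. On $\Lambda$ we use the inner product $\ip\cdot\cdot$ and the
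norm $\|\cdot\|_1$ of the uniform probability measure. We have
\[
 (SF)_j=F_{j-1}+RF_j+F_{j+1},
\]
where $R$ is a self-adjoint sum of $D-2$ translations of $\Lambda$. Let $a_j$
and $\eta_j$ be the means of $f_j$ and $h_j$. Then $a_j=0$ for $j<0$, and
$\eta_j=1-a_{j-1}-(D-2)a_j-a_{j+1}$. For $L\ge0$, define the \emph{surplus}
\[
 g_L=\sum_{j<L}a_j+\frac{a_L-a_{L-1}-L}D .
\]
A direct computation gives
\begin{equation}\label{eq:mono}
 g_0\le1,\qquad g_L-g_{L+1}=\eta_L/D\ge0 .
\end{equation}

The next lemma is the local form of the periodicity theorem
of~\cite{szegedy,hk}. It is the only place where primality is needed.

\begin{Lemma}\label{lem:period}
For every $x\in\Lambda\times\Z$, we have
$|f(x+De_d)-f(x)|\le(S^{D-1}h)(x)$.
\end{Lemma}

\begin{proof}
The right side is a nonnegative integer, so we may assume that it is zero. The
operator $S$ is a sum of commuting translations and $D$ is prime. Hence
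\[
 \sum_{v\in B}f(x+Dv)\equiv(S^Df)(x)=D^{D-1}-(S^{D-1}h)(x)\equiv0\pmod D .
\]
The sum on the left has $D$ terms in $\{0,1\}$, so these terms are all equal.
\end{proof}

The following lemma is the main step. It shows that a positive surplus has to
keep decreasing as $L$ grows.

\begin{Lemma}\label{lem:cut}
For every $T\ge D$,
\[
 g_{T+D}\le(2T+4)\,D\,(D^{D-1}+1)\,(g_{T-D}-g_{T+D}).
\]
\end{Lemma}

\begin{proof}
Put
\[
 \sigma=\sum_{j=T-D}^{T+D-1}\eta_j=D(g_{T-D}-g_{T+D}),\qquad
 \varepsilon=(D^{D-1}+1)\sigma .
\]
By Lemma~\ref{lem:period}, $\|f_{j+D}-f_j\|_1\le D^{D-1}\sigma$ for
$j\in\{T-1,T\}$.

Define $F$ by $F_j=f_j$ for $j\in[T,T+D-1]$ and $F_{j+D}=F_j$ for all $j$.
Then $\|F_j-f_j\|_1\le D^{D-1}\sigma$ for $j=T-1$ and for $j=T+D$. It follows
that
\begin{equation}\label{eq:almost}
 \|(SF)_j-1\|_1\le\varepsilon
\end{equation}
for $j\in[T,T+D-1]$, and by periodicity for all $j$.

Let $A_j$ be the mean of $F_j$. By~\eqref{eq:almost},
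$|A_{j-1}+(D-2)A_j+A_{j+1}-1|\le\varepsilon$. At an index that maximizes
$|A_j-1/D|$, this gives $(D-4)|A_j-1/D|\le\varepsilon$. Hence
\begin{equation}\label{eq:density}
 |A_j-1/D|\le\varepsilon\qquad\text{for all }j.
\end{equation}

Now shift $F$ by one layer and put $q_j=F_{j+1}$. Since $q\ge0$ and $Sf\le1$,
\eqref{eq:density} gives
\[
 \sum_{j=-1}^T\ip{q_j}{(Sf)_j}\le\sum_{j=0}^{T+1}A_j
 \le(T+2)\Bigl(\frac1D+\varepsilon\Bigr).
\]
Since $f$ vanishes on the negative layers, the left side equals
\[
 \sum_{j=0}^T\ip{(Sq)_j}{f_j}+\ip{q_T}{f_{T+1}}-\ip{q_{T+1}}{f_T}.
\]
By~\eqref{eq:almost}, the $j$th term of this sum is at least
$a_j-\varepsilon$. Next, $q_T=f_{T+1}$, so $\ip{q_T}{f_{T+1}}=a_{T+1}$.
Finally, $q_{T+1}=f_{T+2}$, and $\ip{f_{T+2}}{f_T}=0$ because no two codewords
differ by $2e_d$. We conclude that
\[
 \sum_{j=0}^{T+1}a_j-\frac{T+2}D\le(2T+3)\varepsilon .
\]
Also $|a_{T+2}-a_{T+1}|=|A_{T+2}-A_{T+1}|\le2\varepsilon$. Therefore
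$g_{T+D}\le g_{T+2}\le(2T+4)\varepsilon$.
\end{proof}

Put $M=4D^2(D^{D-1}+1)$. For $L\ge1$ and $j\ge0$, let
\[
 w_L(j)=\frac1D\bigl|\{v\in B:j+v_d<L\}\bigr| .
\]
This equals $1$ for $j\le L-2$, $1-1/D$ for $j=L-1$, $1/D$ for $j=L$, and $0$
for $j>L$. In particular, $\sum_{j\ge0}w_L(j)=L$.

\begin{Lemma}\label{lem:face}
For every independent set $C$ of $G$ and every $L\ge1$,
\[
 \sum_{x\in C}w_L(x_d)\le(n+2)^{d-1}\Bigl(\frac LD+2L^{-1/M}\Bigr).
\]
\end{Lemma}

\begin{proof}
The left side equals $(n+2)^{d-1}(L/D+g_L)$. Put $\gamma_i=g_{2iD}$. For
$i\ge1$, Lemma~\ref{lem:cut} with $T=(2i-1)D$ gives
$\gamma_i\le Mi(\gamma_{i-1}-\gamma_i)$. Since $\gamma_0\le1$, induction and
Bernoulli's inequality yield
\[
 \gamma_i\le\prod_{j=1}^i\Bigl(1+\frac1{Mj}\Bigr)^{-1}
 \le\prod_{j=1}^i\Bigl(1+\frac1j\Bigr)^{-1/M}=(i+1)^{-1/M}.
\]
Take $i=\lfloor L/(2D)\rfloor$. By~\eqref{eq:mono},
$g_L\le\gamma_i\le(2D/L)^{1/M}\le2L^{-1/M}$.
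\end{proof}

By symmetry, Lemma~\ref{lem:face} applies to each of the $2d$ faces. We now
pass to codes of block length $k$.

\begin{Theorem}\label{the:block}
Suppose that $D$ is prime, and let $\delta=1/(3M)$. There is a constant $K$,
depending only on $d$, such that for all $n\ge2$ and $k\ge1$,
\[
 0\le\theta_k\le\frac Kn\Bigl(\frac kn\Bigr)^\delta .
\]
\end{Theorem}

\begin{proof}
Theorems~\ref{the:shannon} and~\ref{the:lp} give
$0\le\theta_k\le\theta\le5/n$. We may therefore assume that $k/n$ is smaller
than a suitable positive constant depending on $d$, and it suffices to bound
$\ln(1+\theta_k)$. Put $L=\lfloor(n/k)^{1/3}\rfloor$, so that $1\le L\le n/4$.
Let $I=[L,n-1-L]^d$, and for $x\in V$ define
\[
 \iota(x)=\frac1D|(x+B)\cap I|,\qquad\beta(x)=1-\iota(x).
\]
The union bound gives
$0\le\beta(x)\le\sum_i\bigl(w_L(x_i)+w_L(n-1-x_i)\bigr)$. Hence
\[
 \sum_{x\in V}\beta(x)\le b_0:=2dLn^{d-1}.
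\]
By Lemma~\ref{lem:face}, every independent set $C$ of $G$ satisfies
\[
 \sum_{x\in C}\beta(x)\le b_1:=2d(n+2)^{d-1}\Bigl(\frac LD+2L^{-1/M}\Bigr).
\]

Let $\mathcal C$ be a largest independent set of $G^k$. For $J\subseteq[1,k]$
and a family $y=(y^{(t)})_{t\notin J}$ of points of $I$, let $\mathcal C(y)$
consist of the words $(x^{(1)},\dots,x^{(k)})\in\mathcal C$ with
$x^{(t)}\in B(y^{(t)})$ for all $t\notin J$. Expanding
$1=\prod_t\bigl(\iota(x^{(t)})+\beta(x^{(t)})\bigr)$, we get
\[
 |\mathcal C|=\sum_{J\subseteq[1,k]}D^{-(k-|J|)}\sum_y\;
 \sum_{x\in\mathcal C(y)}\prod_{t\in J}\beta(x^{(t)}).
\]
Two distinct words of $\mathcal C(y)$ are equal or adjacent in every position
outside $J$. Their restrictions to $J$ must therefore be distinct and
nonadjacent. Consequently, the innermost sum is at most $1$ if $J=\emptyset$,
at most $b_1$ if $|J|=1$, and at most $b_0^{|J|}$ in general.

Put $N=|I|/D=(n-2L)^d/D$. Since $kb_0/N=O(kL/n)=O((k/n)^{2/3})$, we may assume
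that $kb_0/N\le1$. Using $e^t-1-t\le t^2$ for $0\le t\le1$, we obtain
\[
 |\mathcal C|\le N^k\Bigl(1+\frac{kb_1}N
 +\sum_{j\ge2}\binom kj\Bigl(\frac{b_0}N\Bigr)^j\Bigr)
 \le N^k\Bigl(1+\frac{kb_1}N+\frac{k^2b_0^2}{N^2}\Bigr).
\]
Taking logarithms and dividing by $k$ gives
\[
 \ln(1+\theta_k)\le-\frac{2dL}n+\frac{b_1}N+\frac{kb_0^2}{N^2}.
\]
Here $b_0/N=O(L/n)$ and
\[
 \frac{b_1}N=\frac{2dL}n+O\Bigl(\frac{L^{-1/M}}n+\frac{L^2}{n^2}\Bigr).
\]
The two terms $2dL/n$ cancel, so
\[
 \ln(1+\theta_k)=O\Bigl(\frac{L^{-1/M}}n+\frac{kL^2}{n^2}\Bigr)
 =O\Bigl(\frac1n\Bigl(\frac kn\Bigr)^{1/(3M)}\Bigr).\qedhere
\]
\end{proof}

\subsection{Expressions for the zero error rates}

We can now state the refinement of the formula of~\cite{nw}.

\begin{Theorem}\label{the:main}
For the $(d,n)$-NNE channel with $d,n\ge2$, the following statements hold.
\begin{enumerate}
\item The zero error capacity is
 \[
  \Gamma=d\log_2n+\log_2\frac{1+\theta}{2d+1},\qquad
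  0\le\theta\le\frac{\kappa_d}n+\frac6{n^2}.
 \]
 If a prime $\ell$ divides $2d+1$ but not $n$, then $\theta\ge n^{m-d}$, where
 $2m+1=(2d+1)/\ell$.
\item If $(d,n)\ne(2,2)$, the zero error capacity with feedback is
 \[
  \Gamma_F=d\log_2n+\log_2\frac{1+\theta_F}{2d+1},\qquad
  \Bigl|\theta_F-\frac{\kappa_d}n\Bigr|\le\frac6{n^2}.
 \]
\item If $d=2$, then $\theta\le\frac{64}{59n}+O(n^{-2})$. In particular,
 $\theta_F-\theta\ge1/(50n)$ for all sufficiently large $n$.
\item If $2d+1$ is prime, there is $\delta=\delta(d)>0$ such that, uniformly in
 the block length $k$,
 \[
  \Gamma_k=d\log_2n+\log_2\left(\frac1{2d+1}
  +O\Bigl(\frac{k^\delta}{n^{1+\delta}}\Bigr)\right).
 \]
\end{enumerate}
\end{Theorem}

\begin{proof}
Parts 1) and 2) follow from $\theta\ge\theta_1\ge0$ and
Theorems~\ref{the:shannon}, \ref{the:lower} and~\ref{the:lp}. Part 3) follows
from Theorem~\ref{the:two} and part 2), because
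$\kappa_2-64/59=2-2/\sqrt5-64/59>1/50$. Part 4) is Theorem~\ref{the:block}.
\end{proof}

%=================
\section{Conclusion}
%=================

We examined how much the extreme levels of the NNE channel contribute to its
zero error rates. For fixed $d$, the coefficient of $1/n$ in the relative gain
over the perfect Lee code density is now known in two settings. It equals
$\kappa_d$ when feedback is available. It equals zero without feedback when
$2d+1$ is prime and the block length is $o(n)$. For the zero error capacity
itself, we proved that $\limsup_n n\theta\le\kappa_d$, and that
$\limsup_n n\theta\le64/59$ when $d=2$. It remains open whether this upper limit
is zero, and whether Theorem~\ref{the:block} holds for composite $2d+1$.

\end{document}
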